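# The Sign of the Bias of Fixed-$k$ Nearest Neighbor Density Functional Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-$k$ nearest neighbor estimators are calibrated by the Erlang limit law of $k$-nearest neighbor distances. We show that this limit is also a bound. In every dimension $D\ge2$, for every density and every sample size, the $\frac{2}{D-1}$-th power of the $k$-nearest neighbor density estimate at a sample point is dominated by its limit in the increasing convex order. Consequently, the standard estimator of $\int p^\alpha$ is biased downward for all densities when $\alpha\ge1+\frac2{D-1}$. This fails when $1<\alpha<1+\frac2D$. In the first range, we also show that the relative bias is at least $c(k/n)^{2/D}$ for every density, and that this order is attained.

## 1 Introduction

Many entropy estimators target a functional
$$F(P)=\mathbb E_{X\sim P}[f(p(X))]$$
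of an unknown density $p$ on $\mathbb R^D$ by averaging a function of the $k$-nearest neighbor ($k$-NN) distances among $n$ samples. When $k$ is fixed, the rescaled volume of a $k$-NN ball converges to an Erlang law. The averaged function is chosen so that the estimator is unbiased in this limit.

Singh and Póczos (2016) gave a finite-sample analysis of such estimators. Their central tool (their Lemma 4) bounds expectations of $k$-NN statistics by Erlang-type integrals. It involves local lower and upper bounds $p_*(x)$ and $p^*$ on the density, as well as constant factors. They deduce a bias bound of order $(k/n)^{\beta/D}$ for $\beta$-Hölder densities with $\beta\le2$. Their argument for keeping $k$ small is conditional on this bound being tight in $k$.

At a fixed point $x$, some envelope of $p$ is needed, because the average of $p$ over a $k$-NN ball can be far from $p(x)$. The estimator, however, averages over $x\sim P$. The **question we study** is whether, after this averaging, the Erlang law itself is a valid bound, with $p$ in place of its envelopes and with constant one. This would determine the sign of the bias without any assumption on $p$.

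The answer is yes for functions that are convex enough, and the convexity required decreases with the dimension. For $D\ge3$, every nondecreasing convex function qualifies. Table 1 gives the consequences for the estimator $\hat F_\alpha$ of $F_\alpha=\int p^\alpha$, the integral that defines Rényi entropy. Its last row includes quadratic entropy ($\alpha=2$) for all $D\ge3$.

| Order | Result | Reference |
|---|---|---|
| $1<\alpha<1+\frac2D$ | The bias can have either sign | Theorem 9 |
| $\alpha\ge1+\frac2D$ | $\mathbb E\hat F_\alpha\le2^{1-1/\alpha}F_\alpha$ for all $p,n,k$ | Theorem 8 |
| $\alpha\ge1+\frac2{D-1}$ | $\mathbb E\hat F_\alpha\le\big(1-c(k/n)^{2/D}\big)F_\alpha$ for all $p,n,k$; sharp up to $c$ | Theorems 8, 9 |

*Table 1: Bias of the $k$-NN estimator of $\int p^\alpha$, for $n>k>\alpha-1$. The constant $c>0$ depends only on $D$ and $\alpha$.*

The two thresholds differ by $\frac{2}{D(D-1)}$. We do not determine the sign of the bias between them, or for $\alpha\ge3$ when $D=1$.

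## 2 Problem statement and notation

Let $\mu$ be Lebesgue measure on $\mathbb R^D$, and let $P$ be a probability measure with density $p$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the open ball, $c_D=\mu(B(0,1))$, and $\sigma$ for the uniform probability measure on the unit sphere. We observe $X_1,\dots,X_n$ drawn IID from $P$, and $1\le k<n$.

**Definition 1 ($k$-NN distance).** $\varepsilon_k(X_i)$ is the $k$-th smallest of the distances $|X_i-X_j|$, $j\ne i$.

**Definition 2 (Fixed-mass average).** For $u\in(0,1)$ and $x\in\mathbb R^D$, let
$$r_u(x)=\inf\{r:P(B(x,r))>u\},\qquad V_u(x)=c_Dr_u(x)^D,\qquad w_u(x)=\frac u{V_u(x)}.$$

Since $P(B(x,r))$ is continuous in $r$, the ball $B(x,r_u(x))$ has mass exactly $u$. Thus $w_u(x)$ is the average of $p$ over that ball.

Throughout, $X\sim P$ is independent of $U\sim\mathrm{Beta}(k,n-k)$ and of the Erlang variable $E_k\sim\mathrm{Gamma}(k,1)$. For $D\ge2$, set
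$$\gamma=\frac2{D-1},\qquad a=1+\gamma=\frac{D+1}{D-1}.$$
We call $f:[0,\infty)\to\mathbb R$ **admissible** if $f(z)=G(z^\gamma)$ for some nondecreasing convex $G$. The power $z^{\alpha-1}$ is admissible for $\alpha\ge a$. If $D\ge3$, so is every nondecreasing convex function.

## 3 Estimator

The $k$-NN density estimate at a sample point is
$$\hat p_k(X_i)=\frac{k/n}{c_D\,\varepsilon_k(X_i)^D},$$
and a fixed-$k$ estimator is the empirical mean of a function of $\hat p_k(X_i)$. For $1<\alpha<k+1$, we estimate $F_\alpha$ and the Rényi entropy $H_\alpha=\frac{\log F_\alpha}{1-\alpha}$ by
$$\hat F_\alpha=\frac{\Gamma(k)}{\Gamma(k+1-\alpha)}\,\frac{\Gamma(n+1-\alpha)}{\Gamma(n)}\cdot\frac1n\sum_{i=1}^n\big(c_D\,\varepsilon_k(X_i)^D\big)^{1-\alpha},\qquad \hat H_\alpha=\frac{\log\hat F_\alpha}{1-\alpha}.\tag{1}$$

This is the estimator of Leonenko et al. (2008), with the exact finite-sample prefactor $1/\mathbb E[U^{1-\alpha}]$. They use $(n-1)^{1-\alpha}$ in place of $\Gamma(n+1-\alpha)/\Gamma(n)$, which changes the estimator by a factor $1+O(1/n)$. Using $n^{1-\alpha}$ instead only decreases it, because $(\log\Gamma)'(x)<\log x$. Our upper bounds on $\mathbb E\hat F_\alpha$ therefore also hold with $n^{1-\alpha}$.

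## 4 Related work

### 4.1 Analyses of fixed-$k$ estimators

Fixed-$k$ estimators originate with Kozachenko and Leonenko (1987). For $\alpha>1$ and bounded $p$, consistency results for (1) are due to Leonenko et al. (2008) and Penrose and Yukich (2009). Rates under smoothness assumptions were obtained by Singh and Póczos (2016), Gao et al. (2018) and Jiao et al. (2018). Ryu et al. (2022) constructed bias corrections for general functionals by Laplace inversion. Berrett et al. (2019) and Berrett and Samworth (2023) proved bias expansions under smoothness and tail conditions, and used them to build efficient weighted estimators.

The closest antecedent of our result is the asymptotic approximation in Section 3.1 of Leonenko et al. (2008). For smooth $p$ and $D\ge3$, their leading bias term is a positive multiple of
$$(\alpha-1)\,n^{-2/D}\int p^{\alpha-1-2/D}\Delta p.\tag{2}$$
Their formula for the Gaussian case changes sign at $\alpha=1+2/D$. Our Theorem 9 is a one-sided version of that calculation, included to show sharpness. Our contribution is the opposite direction. We know of no earlier result that fixes the sign of this bias, or bounds its size from below, for all densities and all sample sizes.

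### 4.2 Distribution-free bounds

Jiao et al. (2018) used maximal inequalities to control averages of $p$ over $k$-NN balls. Since $w_u$ is at most the Hardy–Littlewood maximal function of $p$, that approach gives $\mathbb E\hat F_\alpha\le CF_\alpha$. The constant can be taken independent of $D$ (Stein and Strömberg, 1983), but it exceeds one, so it gives no sign.

Donoho (1988) developed one-sided inference for density functionals. Learned-Miller and DeStefano (2008) gave a distribution-free upper confidence bound for Shannon entropy on an interval.

The radius $r_u$ also underlies the distance-to-measure of Chazal et al. (2011). Our proofs borrow two standard ideas. The first is to compare a density on the sphere with the Jacobian of a conformal map; these Jacobians give the extremals of the Hardy–Littlewood–Sobolev inequalities (Lieb, 1983; Carlen and Loss, 1992). The second is to derive a Sobolev-type inequality from the Faber–Krahn inequality by truncation (see Bakry et al., 1995).

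## 5 Discussion of assumptions

We assume nothing about the smoothness, boundedness, support or tails of $p$. Our restrictions concern the functional and the geometry.

**The functional.** Averaging over balls of fixed *radius* contracts every $L^\alpha$ norm with $\alpha\ge1$, by Jensen's inequality. That argument fails for balls of fixed *mass*. A ball centered in a sparse region grows until it reaches a dense one, so dense regions are counted many times. Indeed, $w_u(x)\sim u/(c_D|x|^D)$ as $|x|\to\infty$, so $\int w_u=\infty$ for every $p$. The functional must be convex enough that the gain from averaging outweighs this overcounting.

**The geometry.** We use Euclidean balls in dimension $D\ge2$. Overcounting is driven by the gradient of $r_u$. This gradient can be large only if $p$ is uneven on the boundary of the ball, and then averaging over that boundary gains a great deal. Lemma 5 makes the comparison quantitative. Appendix C extends the sign result to spheres and hyperbolic spaces.

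## 6 Preliminary lemmas

The following lemmas outline the argument; proofs are in Appendix A. The first reduces the problem to the deterministic functions $w_u$.

**Lemma 3 (Beta Representation).** *The variable $\hat p_k(X_1)$ has the law of $\frac{k}{nU}w_U(X)$. For $1<\alpha<k+1$,*
$$\mathbb E\hat F_\alpha=\mathbb E\,J(W),\qquad\text{where}\quad J(u)=\int p\,w_u^{\alpha-1}\,d\mu,\quad W\sim\mathrm{Beta}(k+1-\alpha,\,n-k).$$
*If $D\ge2$, then $c'_\alpha(k/n)^{2/D}\le\mathbb EW^{2/D}\le(k/n)^{2/D}$, where $c'_\alpha>0$ depends only on $\alpha$.*

When $p$ is smooth and strictly positive, we describe its restriction to the boundary of $B(x,r_u(x))$ by
$$S_u(x)=\int p(x+r_u(x)\theta)\,d\sigma(\theta),\qquad \rho_{u,x}(\theta)=\frac{p(x+r_u(x)\theta)}{S_u(x)},\qquad m_u(x)=\int\theta\,\rho_{u,x}(\theta)\,d\sigma(\theta).$$
The next lemma shows that a linear weight removes the overcounting.

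**Lemma 4 (Change of Variables).** *Let $p$ be smooth and strictly positive. Then $r_u(x)$ is $C^1$ in $(u,x)$, and*
$$\nabla r_u=-m_u,\qquad |m_u|<1,\qquad \partial_uV_u=1/S_u.\tag{3}$$
*For every vector $v$ with $|v|\le1$ and every measurable $h\ge0$,*
$$\int h(x+r_u(x)v)\,\big(1-v\cdot m_u(x)\big)\,dx\le\int h\,d\mu.\tag{4}$$

The weight $1-\theta\cdot m_u$ is small in the direction where $p$ is large, so it works against Jensen's inequality. The key lemma says that the exponent $a$ always compensates for this.

**Lemma 5 (Sphere Inequality).** *Let $D\ge2$, let $\rho$ be a positive continuous probability density with respect to $\sigma$, and let $m=\int\theta\rho\,d\sigma$. For all $\alpha\ge a$,*
$$\int\rho(\theta)^\alpha\,(1-\theta\cdot m)\,d\sigma(\theta)\ \ge\ \exp\Big(\frac{|m|^2}{9D}\Big).$$

The exponent $a$ is optimal here. For the uniform density on a cap of radius $\delta$, the left side is $O(\delta^{2-(D-1)(\alpha-1)})$, which tends to zero with $\delta$ if $\alpha<a$.

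Together, Lemmas 4 and 5 show that fixed-mass averaging is a contraction.

**Lemma 6 (Contraction).** *Let $p$ be any density and let $u\in(0,1)$.*

1. *Let $D\ge2$ and $\Phi(z)=\Psi(z^a)$, where $\Psi$ is nondecreasing and convex with $\Psi(0)=0$. Then $\int\Phi(w_u)\,d\mu\le\int\Phi(p)\,d\mu$.*
2. *Let $D\ge2$ and $\alpha\ge a$, and let $\lambda_D$ be the first Dirichlet eigenvalue of the unit ball. Then*
$$\int w_u^\alpha\,d\mu\le\frac{F_\alpha}{1+c_0u^{2/D}},\qquad c_0=\frac{2\lambda_D}{9(D\alpha+1)(D\alpha+2)(D\alpha+D+2)}.$$
3. *Let $D\ge1$ and $\alpha\ge1+2/D$. Then $\int w_u^\alpha\,d\mu\le2F_\alpha$.*

## 7 Main results

Our first theorem answers the question in the introduction. Proofs are in Appendix B.

**Theorem 7 (Erlang Bound).** *Let $D\ge2$ and let $f$ be admissible. For every density $p$ and all $n>k\ge1$,*
$$\mathbb E\,f\big(\hat p_k(X_1)\big)\ \le\ \mathbb E\,f\Big(\frac{k\,p(X)}{nU}\Big)\ \le\ \mathbb E\,f\Big(\frac{k\,p(X)}{E_k}\Big).\tag{5}$$
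*For fixed $k$, the left side converges to the right side as $n\to\infty$. Infinite values are allowed.*

Thus an asymptotically unbiased fixed-$k$ estimator that averages an admissible function, not depending on $n$, has nonpositive bias at every sample size. For powers, the bias also has a guaranteed size.

**Theorem 8 (Bias Bound).** *Let $n>k>\alpha-1$, and let $p$ be any density with $F_\alpha<\infty$.*

1. *If $D\ge2$ and $\alpha\ge\frac{D+1}{D-1}$, then for some $c>0$ depending only on $D$ and $\alpha$,*
$$\mathbb E\hat F_\alpha\le\Big(1-c\Big(\frac kn\Big)^{2/D}\Big)F_\alpha.$$
2. *If $D\ge1$ and $\alpha\ge1+2/D$, then $\mathbb E\hat F_\alpha\le2^{1-1/\alpha}F_\alpha$.*

By Jensen's inequality, part 1 gives $\mathbb E\hat H_\alpha\ge H_\alpha+\frac{c}{\alpha-1}(k/n)^{2/D}$. Part 2 gives $\mathbb E\hat H_\alpha\ge H_\alpha-\frac{\log2}\alpha$. So even in the range where we leave the sign open, the expected estimate is never a full bit below the entropy.

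**Theorem 9 (Sharpness).**

1. *Let $D\ge2$ and $\alpha>1$, and let $p$ be the standard Gaussian density. For some $C$ depending only on $D$ and $\alpha$, and all $n>k>\alpha-1$, we have $\mathbb E\hat F_\alpha\ge(1-C(k/n)^{2/D})F_\alpha$.*
2. *Let $D\ge1$ and $1<\alpha<1+2/D$, and fix $k>\alpha-1$. For the standard Gaussian density, $\mathbb E\hat F_\alpha>F_\alpha$ for all large $n$. For the uniform density on $[0,1]^D$, $\mathbb E\hat F_\alpha<F_\alpha$ for all $n>k$.*

In particular, for $D\ge 2$ and $\alpha\ge a$, uniformly in $n>k>\alpha-1$,
$$\inf_{p:\,F_\alpha<\infty}\ \frac{F_\alpha-\mathbb E\hat F_\alpha}{F_\alpha}\ \asymp\ \Big(\frac kn\Big)^{2/D}.$$

## 8 Conclusions and discussion

For admissible functions, the Erlang approximation errs in only one direction, whatever the density. Since mean squared error (MSE) is at least squared bias, and since Markov's inequality applies to $\hat F_\alpha\ge0$, Theorem 8 has the following consequences.

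**Corollary 10 (MSE and Confidence Bounds).** *Under the conditions of Theorem 8(1), for every $\delta\in(0,1)$,*
$$\mathbb E\big[(\hat F_\alpha-F_\alpha)^2\big]\ge c^2F_\alpha^2\Big(\frac kn\Big)^{4/D},\qquad \mathbb P\Big[H_\alpha\le\hat H_\alpha+\frac{\log(1/\delta)}{\alpha-1}\Big]\ge1-\delta.$$

**Choice of $k$.** For $\alpha\ge a$, the order $(k/n)^{2/D}$ in the bias bound of Singh and Póczos (2016) at $\beta=2$ cannot be improved, in $k$ or in $n$, for any density. For $D\ge5$, no density and no deterministic sequence $k=k_n$ give (1) an MSE of order $1/n$. Reaching that rate requires changing the estimator, for example by using signed weights as in Berrett and Samworth (2023).

**Open cases.** We do not know whether the bias is always nonpositive for $1+\frac2D\le\alpha<1+\frac2{D-1}$, a range that includes $\alpha=2$ in the plane. Lemma 5 is false there, so a proof would need an additional idea. We make no claims about other norms, orders $\alpha\le1$, or divergences.

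## A Proofs of Lemmas

### A.1 Proof of Lemma 3

The map $u\mapsto r_u(x)$ is a quantile function of $|X-x|$. The $k$-th smallest of $n-1$ independent uniform variables has the law of $U$. Hence, given $X_1=x$, the distance $\varepsilon_k(X_1)$ has the law of $r_U(x)$. Since $V_U=U/w_U$, the first claim follows, and
$$\mathbb E\hat F_\alpha=\frac{\mathbb E[U^{1-\alpha}J(U)]}{\mathbb E[U^{1-\alpha}]}=\mathbb EJ(W).$$

Let $b=k+1-\alpha$ and $b_0=\lfloor\alpha\rfloor+1-\alpha>0$. Since $k\ge\lfloor\alpha\rfloor$, we have $b\ge b_0k/\lfloor\alpha\rfloor\ge b_0$. The Beta moment formulas give
$$\frac bn\le\mathbb EW=\frac b{n+1-\alpha}\le\frac kn,\qquad \mathbb EW^2\le\Big(1+\frac1{b_0}\Big)(\mathbb EW)^2.$$
For $s=2/D\le1$, Jensen's inequality gives $\mathbb EW^s\le(\mathbb EW)^s$. Hölder's inequality gives
$$\mathbb EW^s\ge\frac{(\mathbb EW)^{2-s}}{(\mathbb EW^2)^{1-s}}\ge\frac{(\mathbb EW)^s}{1+1/b_0}.$$
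These imply the stated bounds. ∎

### A.2 Proof of Lemma 4

Let $M(x,r)=P(B(x,r))$. By polar coordinates and the divergence theorem,
$$\partial_rM=Dc_Dr^{D-1}\!\int p(x+r\theta)\,d\sigma>0,\qquad \nabla_xM=Dc_Dr^{D-1}\!\int\theta\,p(x+r\theta)\,d\sigma.$$
The implicit function theorem, applied to $M(x,r_u(x))=u$, gives the regularity of $r_u$ and both identities in (3). We have $|m_u|<1$ because $\rho_{u,x}$ is strictly positive.

Inequality (4) is trivial for $v=0$. Otherwise let $e=v/|v|$. The map $x\mapsto x+r_u(x)v$ sends each line $\{x_0+se:s\in\mathbb R\}$ into itself, by
$$s\mapsto s+|v|\,r_u(x_0+se).$$
This function has derivative $1-v\cdot m_u>0$, so it is injective. Substitute on each line and apply Fubini's theorem. ∎

### A.3 Proof of Lemma 5

Write $d=D-1$, so that $\gamma=2/d$. Let $b=|m|<1$, $y=1-\theta\cdot m$ and $\Lambda_\alpha=\int\rho^\alpha y\,d\sigma$. Since $y\,d\sigma$ is a probability measure, $\Lambda_\alpha\ge\Lambda_a^{\alpha/a}$. It therefore suffices to treat $\alpha=a$. The case $b=0$ is Jensen's inequality, so assume $b>0$.

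Define
$$z=\frac y{1-b^2},\qquad Q=\frac{(1-b^2)^{d/2}}{y^{d}},\qquad \chi(z)=z-1-\log z.$$
Then $\log y=-\gamma\log Q-\log z$. Also $\int\rho z\,d\sigma=1$, by the definition of $m$. Applying Jensen's inequality twice, with respect to $\rho\,d\sigma$, gives
$$\begin{aligned}
\log\Lambda_a&\ge\int\rho\,(\gamma\log\rho+\log y)\,d\sigma\\
&=\int\rho\,\Big(\gamma\log\frac\rho Q+\chi(z)\Big)\,d\sigma\ \ge\ -\gamma\log\int Q\,e^{-\chi(z)/\gamma}\,d\sigma.
\end{aligned}\tag{6}$$

The function $Q$ is the Jacobian of a conformal map of the sphere, and we use this through an explicit substitution. Under $\sigma$, the variable $t=\theta\cdot m/b$ has density proportional to $(1-t^2)^{(d-2)/2}$ on $(-1,1)$. Put $t=(s+b)/(1+bs)$, with $s\in(-1,1)$. Then
$$y=\frac{1-b^2}{1+bs},\qquad 1-t^2=\frac{(1-b^2)(1-s^2)}{(1+bs)^2},\qquad dt=\frac{1-b^2}{(1+bs)^2}\,ds.$$
It follows that $Q\,(1-t^2)^{(d-2)/2}\,dt=(1-s^2)^{(d-2)/2}\,ds$ and $z=1/(1+bs)$.

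The function $\tau\mapsto\chi(1/(1+\tau))$ vanishes at $0$ and has derivative $\tau/(1+\tau)^2$. It is therefore at least $\tau^2/8$ on $(-1,1)$. Hence
$$\int Q\,e^{-\chi(z)/\gamma}\,d\sigma\le\int e^{-\xi}\,d\sigma,\qquad\text{where }\ \xi=\frac{d\,b^2\theta_1^2}{16}.$$
Using $e^{-\xi}\le1-\xi+\xi^2/2$, $\int\theta_1^2\,d\sigma=\frac1D$ and $\int\theta_1^4\,d\sigma=\frac3{D(D+2)}$, we get
$$\int e^{-\xi}\,d\sigma\le1-\frac{d\,b^2}{16D}\Big(1-\frac{3d\,b^2}{32(D+2)}\Big)\le1-\frac{29}{32}\cdot\frac{d\,b^2}{16D}.$$
By (6), $\log\Lambda_a\ge\frac{29b^2}{256D}\ge\frac{b^2}{9D}$. ∎

### A.4 Proof of Lemma 6

**Reduction to smooth positive densities.** Each claim has the form $\int\Phi(w_u)\le C\int\Phi(p)$. Here $C$ does not depend on $p$, and $\Phi$ is nonnegative, nondecreasing, convex and continuous.

Let $p_j$ be the convolution of $p$ with a centered Gaussian of covariance $j^{-1}I$, and let $r_u^{(j)}$ and $w_u^{(j)}$ be the associated functions. If $r>r_u(x)$, then $P(B(x,r))>u$. Since $p_j\to p$ in $L^1$, the same holds for $p_j$ when $j$ is large. Thus $\limsup_jr^{(j)}_u\le r_u$, that is, $w_u\le\liminf_jw_u^{(j)}$. By Jensen's inequality, $\int\Phi(p_j)\le\int\Phi(p)$. Fatou's lemma now transfers each claim from $p_j$ to $p$.

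We may therefore assume that $p$ is smooth and strictly positive. Then $V_t(x)\to0$ and $w_t(x)\to p(x)$ as $t\to0$.

**Part 1.** Lemma 5, applied to $\rho_{t,x}$, gives
$$S_t(x)^a\le\int p(x+r_t(x)\theta)^a\,\big(1-\theta\cdot m_t(x)\big)\,d\sigma(\theta).$$
Apply $\Psi$, and use Jensen's inequality for the probability measure $(1-\theta\cdot m_t(x))\,d\sigma$. Then integrate over $x$, using (4) with $v=\theta$ and $h=\Phi(p)$. This gives
$$\int\Phi(S_t)\,d\mu\le\int\Phi(p)\,d\mu\qquad\text{for every }t\in(0,1).$$

By (3), $1/w_u=\frac1u\int_0^u dt/S_t$, so $w_u$ is a harmonic mean of the $S_t$. It is at most their arithmetic mean, and hence $\Phi(w_u)\le\frac1u\int_0^u\Phi(S_t)\,dt$. Integrating over $x$ proves part 1.

**Part 2.** We now keep the gain in Lemma 5. Let $\Lambda=\Lambda(t,x)$ be the left side of that lemma for $\rho_{t,x}$. By (3) and (4),
$$\log\Lambda\ge\frac{|\nabla r_t|^2}{9D},\qquad \int\Lambda S_t^\alpha\,d\mu\le F_\alpha.$$
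The weighted arithmetic–geometric mean inequality gives
$$\Lambda S_t^\alpha+\alpha\frac{w_t^{\alpha+1}}{S_t}\ge(\alpha+1)\Lambda^{1/(\alpha+1)}w_t^\alpha\ge(\alpha+1+\log\Lambda)\,w_t^\alpha.$$
By (3), $\partial_t(tw_t^\alpha)=(\alpha+1)w_t^\alpha-\alpha w_t^{\alpha+1}/S_t$. Therefore
$$\partial_t(tw_t^\alpha)+\frac{w_t^\alpha|\nabla r_t|^2}{9D}\le\Lambda S_t^\alpha.$$
Integrate first over $t\in(0,u)$ and then over $x$:
$$u\int w_u^\alpha\,d\mu+\frac1{9D}\int_0^u\!\!\int w_t^\alpha|\nabla r_t|^2\,d\mu\,dt\le uF_\alpha.\tag{7}$$

To bound the gradient term from below, we use the Faber–Krahn inequality (see Henrot, 2006). It states that for nonempty bounded open $\Omega$ and $g\in H^1_0(\Omega)$,
$$\int|\nabla g|^2\,d\mu\ge\lambda_D\Big(\frac{c_D}{\mu(\Omega)}\Big)^{2/D}\int g^2\,d\mu.$$
For $R>0$, take $\Omega=\{r_t<R\}$ and $g=(R-r_t)_+$. On $\Omega$ we have $P(B(x,R))\ge t$, so $\Omega$ is bounded. Since $\int P(B(x,R))\,dx=c_DR^D$, we also have $\mu(\Omega)\le c_DR^D/t$. Thus
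$$\int_{\{r_t<R\}}|\nabla r_t|^2\,d\mu\ge\lambda_D\,t^{2/D}R^{-2}\int(R-r_t)_+^2\,d\mu,$$
which is trivially true when $\Omega$ is empty.

Let $q=D\alpha$. Multiply by $qR^{-q-1}$ and integrate over $R>0$, using
$$\int_r^\infty qR^{-q-1}\,dR=r^{-q},\qquad\int_r^\infty q(R-r)^2R^{-q-3}\,dR=\frac{2r^{-q}}{(q+1)(q+2)}.$$
Since $w_t^\alpha=(t/c_D)^\alpha r_t^{-q}$, we obtain
$$\int w_t^\alpha|\nabla r_t|^2\,d\mu\ge\frac{2\lambda_D\,t^{2/D}}{(q+1)(q+2)}\int w_t^\alpha\,d\mu.\tag{8}$$

For $t\le u$ we have $V_t\le V_u$, so $w_t\ge(t/u)w_u$. Also,
$$\int_0^ut^{2/D}(t/u)^\alpha\,dt=\frac{D\,u^{1+2/D}}{q+D+2}.$$
Substituting (8) into (7) therefore gives $(1+c_0u^{2/D})\int w_u^\alpha\,d\mu\le F_\alpha$.

**Part 3.** Fix $x$, let $Z$ be uniform on the unit ball, and let $Y=1-Z\cdot m_u(x)>0$. Since $w_u(x)=\mathbb E\,p(x+r_u(x)Z)$, Hölder's inequality gives
$$w_u(x)^\alpha\le\big(\mathbb EY^{-1/(\alpha-1)}\big)^{\alpha-1}\;\mathbb E\big[p(x+r_u(x)Z)^\alpha\,Y\big].\tag{9}$$
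Because $1/(\alpha-1)\le D/2$, the first factor is at most $(\mathbb EY^{-D/2})^{2/D}$.

Let $Z_1$ be the first coordinate of $Z$. The function $b\mapsto\mathbb E(1+bZ_1)^{-D/2}$ is even and convex on $[-1,1]$, so it is largest at $b=1$. The variable $(1+Z_1)/2$ has law $\mathrm{Beta}(\nu,\nu)$ with $\nu=(D+1)/2$. By rotation invariance and the duplication formula for the Beta function $\mathrm B$,
$$\mathbb EY^{-D/2}\le2^{-D/2}\,\frac{\mathrm B(1/2,\nu)}{\mathrm B(\nu,\nu)}=2^{-D/2}\,2^{2\nu-1}=2^{D/2}.$$
So the first factor in (9) is at most $2$. Integrate over $x$ and apply (4) with $v=Z$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 7

After subtracting a constant, we may assume $f(0)=G(0)=0$. Define the nonnegative functions
$$A(z)=\int_0^zf(s)\,ds,\qquad\Phi(z)=zf(z)-A(z).$$
Writing $G'$ for the right derivative of $G$, we have
$$\Phi(z)=\int_0^z\gamma s^\gamma G'(s^\gamma)\,ds=\frac\gamma a\int_0^{z^a}G'(v^{\gamma/a})\,dv.$$
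Since $G'$ is nonnegative and nondecreasing, Lemma 6(1) applies to $\Phi$.

Convexity of $A$ gives $A(p)\ge A(w_u)+f(w_u)(p-w_u)$, which rearranges to $p\,f(w_u)\le A(p)+\Phi(w_u)$. Hence
$$\int p\,f(w_u)\,d\mu\le\int\big(A(p)+\Phi(p)\big)\,d\mu=\int p\,f(p)\,d\mu.\tag{10}$$
For each $u$, apply (10) to the admissible function $z\mapsto f(kz/(nu))$, and average over the law of $U$. By Lemma 3, this gives the first inequality in (5).

For the second, let $T\sim\mathrm{Gamma}(n,1)$ be independent of $(X,U)$. Then $TU$ has the law of $E_k$, and $\mathbb ET=n$. For each $s\ge0$, the function $t\mapsto f(s/t)=G(s^\gamma t^{-\gamma})$ is convex. Jensen's inequality in $T$ gives the claim.

Finally, fix $k$. By the Lebesgue differentiation theorem, $w_u(x)\to p(x)$ as $u\to0$ for $P$-almost every $x$. Also $nU\to E_k$ in law. By Lemma 3, $\hat p_k(X_1)$ therefore converges in law to $kp(X)/E_k$. Since $f$ is continuous and nonnegative, Fatou's lemma gives
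$$\liminf_{n\to\infty}\mathbb Ef(\hat p_k(X_1))\ge\mathbb Ef\big(kp(X)/E_k\big).$$
Together with (5), this proves convergence. ∎

### B.2 Proof of Theorem 8

Let $\eta=1-1/\alpha$. By Hölder's inequality,
$$J(u)\le F_\alpha^{1/\alpha}\Big(\int w_u^\alpha\,d\mu\Big)^{\eta}.$$
Part 2 now follows from Lemma 6(3) and Lemma 3.

For part 1, Lemma 6(2) and the convexity of $s\mapsto(1+c_0s)^{-\eta}$ on $[0,1]$ give
$$J(u)\le F_\alpha\,(1+c_0u^{2/D})^{-\eta}\le F_\alpha\,(1-c_1u^{2/D}),\qquad c_1=1-(1+c_0)^{-\eta}>0.$$
By Lemma 3, the claim holds with $c=c_1c'_\alpha$. ∎

### B.3 Proof of Theorem 9

Let $p$ be the standard Gaussian density. Then $\Delta p=(|x|^2-D)p$, so $p$ is subharmonic outside $B(0,\sqrt D)$. Let $u_0>0$ be the mass of a unit ball whose center has norm $\sqrt D+1$.

Suppose $|x|\ge\sqrt D+1$. A ball centered at $x$ that meets $B(0,\sqrt D)$ contains the unit ball centered at $(\sqrt D+1)x/|x|$, so its mass is at least $u_0$. For $u<u_0$, the density is therefore subharmonic on $B(x,r_u(x))$, and $w_u(x)\ge p(x)$.

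On any fixed ball $\{|x|\le R\}$, we have $r_u\sim(u/(c_Dp))^{1/D}$ uniformly as $u\to0$. Taylor's theorem gives, also uniformly,
$$w_u=p+\frac{r_u^2\,\Delta p}{2(D+2)}+o(r_u^2).$$
For $R\ge\sqrt D+1$ and $u<u_0$, the region $|x|>R$ contributes a nonnegative amount to $J(u)-F_\alpha$. Discarding it, letting $u\to0$, and then letting $R\to\infty$, we obtain
$$\liminf_{u\to0}\frac{J(u)-F_\alpha}{u^{2/D}}\ge\frac{\alpha-1}{2(D+2)c_D^{2/D}}\int p(x)^{s}\,(|x|^2-D)\,dx,\qquad s=\alpha-\frac2D.\tag{11}$$
The integral equals $D(1/s-1)\int p^s\,d\mu$ if $s>0$, and $+\infty$ if $s\le0$. It is never $-\infty$, and it is positive when $\alpha<1+2/D$.

**Part 1.** By (11) and $J\ge0$, there is a constant $C$ with $J(u)\ge F_\alpha(1-Cu^{2/D})$ for all $u\in(0,1)$. Apply Lemma 3.

**Part 2.** By (11), there are $c_2,u_1>0$ such that $J(u)-F_\alpha\ge c_2u^{2/D}$ for $u<u_1$. Hence
$$\mathbb E\hat F_\alpha-F_\alpha\ge c_2\,\mathbb EW^{2/D}-(c_2+F_\alpha)\,\mathbb P[W\ge u_1].$$
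The first term is at least a positive multiple of $n^{-2/D}$. This follows from Lemma 3 when $D\ge2$, and from $\mathbb EW^2\ge(\mathbb EW)^2$ when $D=1$. For fixed $k$, we have $\mathbb P[W\ge u_1]\le u_1^{-3}\,\mathbb EW^3=O(n^{-3})$. The bias is therefore positive for large $n$.

For the uniform density on the cube, $w_u\le1$ everywhere. Since $r_u\ge(u/c_D)^{1/D}$, the inequality is strict within that distance of the boundary. So $J(u)<1=F_\alpha$ for every $u$, and Lemma 3 completes the proof. ∎

## C Spheres and Hyperbolic Spaces

The inequalities (5), and hence $\mathbb E\hat F_\alpha\le F_\alpha$ for $\alpha\ge a$, also hold on the sphere $\mathbb S^D$ and in hyperbolic space $\mathbb H^D$ for $D\ge2$. Here $\mu$ is Riemannian volume, balls are geodesic, and $c_Dr^D$ is replaced by the volume of a ball of radius $r$. Only three steps in the proofs change.

1. Replace $x+r\theta$ by $\exp_x(r\theta)$, where $\theta$ is a unit tangent vector at $x$. Surface measure on a geodesic sphere is a multiple of $d\sigma(\theta)$. The gradient at $x$ of the distance to $\exp_x(r\theta)$ is $-\theta$. Thus (3) is unchanged, and Lemma 5 applies in the tangent space.

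2. Lemma 6(1) uses (4) only after integration over $v=\theta\sim\sigma$. Let $g_s$ be the geodesic flow on the unit tangent bundle, which preserves the Liouville measure $d\sigma\,d\mu$. The map $(x,\theta)\mapsto g_{r_u(x)}(x,\theta)$ has Jacobian $1+\theta\cdot\nabla r_u>0$. Along a unit-speed geodesic $\ell$, it acts by the increasing function $s\mapsto s+r_u(\ell(s))$. If $\ell$ is closed, this function commutes with translation by the period. The map is therefore injective, and changing variables gives the integrated form of (4).

3. In the reduction to smooth positive densities, use the heat semigroup in place of Gaussian convolution.

The remainder term in Theorem 8(1) does not extend to $\mathbb S^D$, because the estimator is exactly unbiased for the uniform distribution there.
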